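# On the Price of a Hidden Embedding: Sharp Constants for Matrix Completion with Smooth Non-linear Structure

Claude

*Autonomous unpublished manuscript*

*Abstract:* When the columns of a matrix are smooth functions of hidden row coordinates, nuclear-norm matrix completion converges, up to a logarithm, as fast as non-parametric regression with the coordinates known. We ask whether hiding the coordinates really costs nothing, and answer at the level of exact asymptotic constants. Consider an $n\times p$ matrix with a $K$-dimensional embedding and Sobolev smoothness $L>K/2$. Without computational limits there is no cost: the minimax constant is Pinsker's. For efficient estimation there is a phase transition in the shape of the matrix. We give a polynomial-time estimator that attains Pinsker's constant when $n/p\le\{L/(L+K)\}^2$, and an explicit larger constant otherwise. We prove a lower bound for low-degree polynomial estimators with exactly the same constant. The nuclear-norm estimator is strictly worse at every aspect ratio, even with oracle tuning.

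## 1. Introduction

Matrix completion estimates a matrix from noisy observations of some of its entries. Most of its theory concerns low-rank matrices (e.g., Koltchinskii et al., 2011). The same methods also work when the rows depend non-linearly on a few latent coordinates (Chatterjee, 2015; Xu, 2018).

More formally, suppose that $M_{ij}=f_j(\theta_i)$, where the $\theta_i$ are unobserved $K$-dimensional points and the $f_j$ have smoothness $L$. Xiang et al. (2021) showed that, for an $n\times p$ matrix with $n\asymp p$ and $N$ observations, a nuclear-norm estimator has mean squared error of order $(p/N)^{2L/(2L+K)}$ up to a logarithm. They also showed that this order is minimax.

This is the rate obtained by regressing each column on *known* $\theta_i$. Rates therefore cannot tell us what is lost because the embedding is hidden. For known $\theta_i$ and Sobolev classes, the minimax risk is known with its exact constant (Pinsker, 1980). We ask whether that constant can be attained without the embedding, and whether it can be attained efficiently.

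Two lines of work are closest to this question. Exact risks of singular value shrinkage are known for low-rank matrices (Donoho and Gavish, 2014; Gavish and Donoho, 2017), but those procedures make no use of non-linear structure. Computational barriers in latent variable models have been studied through low-degree polynomials (Schramm and Wein, 2022). Luo and Gao (2024) obtained barriers for graphon estimation at the level of rates. Barriers at the exact spectral threshold are known for clustering (Even et al., 2025), including with missing entries (Even, 2026), and for multi-frequency synchronization (Kireeva et al., 2024; Li, 2026). These thresholds concern particular priors. To our knowledge, no earlier result matches such a barrier with an efficient estimator, uniformly over a smoothness class and with the exact constant.

We find that the risks of interest have the form
$$
\Big(\frac{2L+K}{K}\gamma^2\Big)^{\frac{K}{2L+K}}\Big(\frac{\omega\sigma^2 d}{N}\Big)^{\frac{2L}{2L+K}},
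$$
where $\gamma$ is the Sobolev radius, $\sigma^2$ is the noise variance, and $\omega$ depends only on $K$. We show that:

1. the minimax risk has $d=\frac{L}{L+K}p$, exactly as if the embedding were known;
2. a polynomial-time estimator attains $d=\max\{\frac{L}{L+K}p,\sqrt{np}\}$;
3. no low-degree polynomial estimator improves on this value; and
4. the nuclear-norm estimator does not attain it.

The second and third statements are the main results. The third is a theorem about polynomials, and is only evidence about other efficient algorithms.

The idea behind the estimator is as follows. Even a weak global spectral signal places a row in a small group of similar rows. Inside a small group the spectral threshold is negligible, so the remaining structure of those rows can be learned. We iterate until the ungrouped rows are nearly orthogonal to the grouped ones and lie below the global threshold. An argument in the style of Berezin (1972) and Li and Yau (1983) then shows that mixing the two kinds of rows is no less favorable than the worse kind alone.

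## 2. Methods

### 2.1 Problem setup

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\Lambda_l(\cdot)$ for the $l$th largest singular value, and $P_V$ for the orthogonal projection onto $V$. For a set $S$ of rows, $H_S$ is $H$ with all other rows set to zero. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $n$. The letters $c,C$ denote positive constants that may change between uses.

We observe $(X_t,y_t)$, $t=1,\dots,N$, with
$$
y_t=\langle X_t,M\rangle+\xi_t .
$$
The masks $X_t=e_{i_t}e_{j_t}^T$ are i.i.d. uniform, and the $\xi_t$ are independent $N(0,\sigma^2)$ errors. The estimator of Koltchinskii et al. (2011) studied by Xiang et al. (2021) is
$$
\widehat M_\lambda=\mathcal S_\lambda\Big(\frac{np}{N}\sum_t y_tX_t\Big),\tag{2.1}
$$
where $\mathcal S_\lambda$ soft-thresholds the singular values at $\lambda$.

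**Condition 1.** As $n\to\infty$, $n/p\to\kappa\in(0,\infty)$ and $n^{1+c_0}\le N\le np$ for some $c_0>0$.

### 2.2 Sobolev Embeddable Matrices

An exact constant requires a specific norm and design. We use a periodic Sobolev class and a uniform embedding. Let $\phi_1,\phi_2,\dots$ be the real orthonormal trigonometric basis on the torus $[0,1)^K$. Give a basis function of frequency $\mathbf k$ the weight $(1+|2\pi\mathbf k|^2)^L$, and order the basis so that these weights $a_l$ are non-decreasing. Then $a_l\sim(l/\omega)^{2L/K}$, where $\omega$ is the volume of $\{x\in\mathbb R^K:|2\pi x|\le1\}$.

**Condition 2.** $M_{ij}=f_j(\theta_i)$, where the $\theta_i$ are unobserved, i.i.d. uniform, and independent of the masks and errors. Each $f_j$ lies in $\mathcal W=\{f:\sum_l a_l\hat f_l^2\le\gamma^2\}$. The parameters $K$, $L>K/2$, $\gamma>0$ and $\sigma>0$ are fixed and known.

Functions in $\mathcal W$ are uniformly Hölder continuous and bounded by a known constant $B$. Put
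$$
\alpha=\frac LK,\qquad \beta=\frac{2L}{2L+K},\qquad \nu=\frac{L}{L+K},\qquad m=\frac Nn,
$$
$$
r=\Big\{\frac{(2\alpha+1)\omega^{2\alpha}\gamma^2N}{\sigma^2p}\Big\}^{1/(2\alpha+1)},\qquad \psi=\frac{r\sigma^2p}{N}.
$$
Here $r$ is an effective rank and $\psi$ is the benchmark risk. Our conditions imply $r\ge n^c$, $r^2\le mn^{-c}$ and $m\le p$. We study
$$
\mathcal R(\widehat M)=\frac1\psi\sup_{f_1,\dots,f_p\in\mathcal W}\operatorname E\frac{\|\widehat M-M\|_F^2}{np}.
$$

### 2.3 Approximation of Embeddable Matrices

Unless we say "original units", all $n\times p$ signal and data matrices are from now on multiplied by $\sqrt{N/(\sigma^2np^2)}$. The loss in $\mathcal R$ then becomes $\|\widehat M-M\|_F^2/r$.

Set $b_l=a_l\psi/\gamma^2$ and $|g|_b^2=\sum_lb_l\hat g_l^2$. We have $b_l\asymp(l/r)^{2\alpha}$ and $b_{\lceil tr\rceil}\to b(t):=(2\alpha+1)t^{2\alpha}$.

Say that $H$ has *budget* $\mathcal B$ if $H_{ij}=g_j(\theta_i)/\sqrt n$ with $\sum_j|g_j|_b^2\le\mathcal B$. Each column of $M$ has budget $r/p$. Right multiplication by a projection does not increase the budget. Call $H$ *flat* if it has budget $r$ and $\|H\|=O(1)$.

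The next two lemmas hold w.o.p. over the embedding, simultaneously for all $H$.

**Lemma 1.** *(i) If $H$ has budget $\mathcal B$, then $\sum_{l>q}\Lambda_l(H)^2\le C\mathcal B\{(r/q)^{2\alpha}+n^{-c}\}$. In particular, a flat $H$ has $\|H\|_F^2=O(r)$.*

*(ii) Divide the torus into $k\le r^{3/2}$ congruent cubic cells, and let $\Pi_k$ average rows within cells. Every cell contains between $n/(2k)$ and $2n/k$ rows. If $H$ is flat and $k\ge r$, then $\|H-\Pi_kH\|_F^2=O(r(r/k)^c)$, and every row of $\Pi_kH$ has squared norm $O(k/n)$.*

Let $w(z)=z/(1+z)$. This is the risk of the best linear estimate of a signal of energy $z$ in unit noise.

**Lemma 2.** *Fix $\tau>0$. For every flat $H$ and every partition $(S,T)$ of the rows,*
$$
\sum_l w(\Lambda_l(H_S)^2)+\sum_l\min\{\Lambda_l(H_T)^2,\tau\}\le r\max(\nu,\tau)^\beta+3\sqrt r\,\|H_SH_T^T\|_F+o(r).
$$

The proofs are in Appendix A. Lemma 2 assumes no geometric regularity of $S$ and $T$.

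### 2.4 The Estimator

Fix a small $\eta>0$ with $1/\eta$ an integer. A *batch of share $\rho$* consists of a Poisson$(\rho N)$ number of unused observations. The corresponding *copy* of $M$ is $\frac{np}{\rho N}\sum y_tX_t$ in original units, summed over the batch. The shares below total $1-\eta$, so the data suffice w.o.p. If they do not, we return zero.

**Step 1: pilot (original units).** Take a copy $Y^0$ of share $\eta$. Truncate its singular value decomposition (SVD) at rank $\lceil r\rceil$ and clip the entries to $[-B,B]$, obtaining $\check M$.

Using a second batch of share $\eta$, choose for each $i$ the row of $\check M$ that fits the observations in row $i$ best in least squares. Call the resulting matrix $\widetilde M$. Using a third batch of share $\eta$, call a column *good* if its mean squared residual from $\widetilde M$ is at most $\sigma^2+1/\log n$.

From a main batch of share $\rho_*=1-5\eta$, form
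$$
Y^*=\widetilde M+\frac{np}{\rho_*N}\sum(y_t-\langle X_t,\widetilde M\rangle)X_t .
$$
Let $r_0=\lceil\eta^2r\rceil$. Estimate the bad columns by the rank-$r_0$ truncation of the corresponding submatrix of $Y^0$.

Assign the good columns independently and uniformly to $1/\eta$ folds. For each fold $F$, run Steps 2–4 with all matrices restricted to the good columns outside $F$. We call these the *training columns*.

**Step 2: global spectral step.** Let $M_0=Y^0P_{V_0}$ be the rank-$r_0$ truncation of $Y^0$. Put $H=M(I-P_{V_0})$. Multiplying a copy of $M$ by $I-P_{V_0}$ gives a *copy of $H$*. Let $V_1$ be spanned by the top $\lceil r^{5/4}\rceil$ right singular vectors of $Y^*-M_0$.

Below, every use of $Y$ or $Y'$ takes a fresh copy of $H$. All these copies, over all folds, divide a total share $\eta$ equally. A *Gram estimate* is $\widehat G=(YY'^T+Y'Y^T)/2$.

**Step 3: local spectral steps.** Let $T_0$ be the set of all rows, and put $t_n=r/(n\log n)$. For $s=1,\dots,R$, where $R$ is a large constant depending on $\eta$, do the following.

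- (a) Let $\widehat\Gamma$ be the entrywise median of three independent matrices $YP_{V_s}Y'^T$. Draw $\lceil r\log^2n\rceil$ *anchors* independently and uniformly from all rows. Assign each $i\in T_{s-1}$ to the first anchor $a$ with $\widehat\Gamma_{ia}\ge t_n$, if there is one. Dissolve any group with more than $nr^{-3/4}$ members. Let $S_s$ be the union of the remaining groups, and put $T_s=T_{s-1}\setminus S_s$.
- (b) Form a Gram estimate. For each group, take the eigenvectors of its principal submatrix with eigenvalue above $r^{-1/4}$, extended by zero. Let $U_s$ be the span of all these vectors.
- (c) Let $V_{s+1}$ be the row space of $P_{U_s}Y$.

**Step 4: filter.** Put $U=U_1\oplus\dots\oplus U_R$. From a new Gram estimate, form the Efron–Morris (1972) type filter $A_1=w((P_U\widehat GP_U)_+)$. Let $P'$ project onto the column space of $(I-A_1)M_0$, and set $\widehat A=A_1+P'(I-A_1)$.

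Estimate the columns in $F$ by applying $\widehat A$ to those columns of $Y^*$. Finally, project the assembled matrix onto the ball $\{M':\|M'-\check M\|_F^2\le C_\eta r\}$, with $C_\eta$ from Lemma 4 below. Call the result $\widehat M^{(\eta)}$.

The procedure takes $O_\eta(n^3)$ arithmetic operations, counting an SVD as cubic.

## 3. Upper Bounds

Conditions 1 and 2 are assumed in all theorems. Define
$$
C_{\rm stat}=\nu^\beta,\qquad C_{\rm alg}=\max(\nu,\sqrt\kappa)^\beta .
$$
The quantity $C_{\rm stat}\psi$ is Pinsker's risk for regression from $N/p$ observations at known locations.

**Theorem 1.** *$\limsup_n\inf_{\widehat M}\mathcal R(\widehat M)\le C_{\rm stat}$.*

The proof, in Appendix D, searches over exponentially many embeddings. The next result avoids that search.

**Theorem 2.** *There is a constant $C$, independent of $\eta$, such that*
$$
\limsup_n\mathcal R(\widehat M^{(\eta)})\le C_{\rm alg}+C\sqrt\eta .
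$$

The proof is in Appendix C. Letting $\eta$ decrease slowly enough gives a single polynomial-time estimator with limiting risk at most $C_{\rm alg}$. In particular, Pinsker's constant is attained efficiently whenever $\kappa\le\{L/(L+K)\}^2$.

## 4. Minimax and Computational Lower Bounds

**Theorem 3.** *$\liminf_n\inf_{\widehat M}\mathcal R(\widehat M)\ge C_{\rm stat}$, even if the estimator is given the embedding.*

This is Pinsker's argument, given for our sampling model in Appendix D.

Say that an estimator has *degree $D$* if each of its entries is a polynomial of degree at most $D$ in $y_1,\dots,y_N$. The coefficients may depend arbitrarily on the masks.

**Theorem 4.** *There is $c>0$, depending only on $L/K$, such that every sequence of estimators of degree $D\le(N/n)^c$ satisfies*
$$
\liminf_n\mathcal R(\widehat M)\ge C_{\rm alg}.
$$

The proof is in Appendix E. The permitted degree is a power of $n$, well above the logarithmic degree commonly used as a proxy for polynomial time.

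To treat (2.1), put $\lambda_0=1+\sqrt\kappa$ and
$$
\bar y(x)=\begin{cases}\sqrt{(x^2+1)(x^2+\kappa)}/x,&x>\kappa^{1/4},\\ \lambda_0,&0\le x\le\kappa^{1/4}.\end{cases}
$$
The limiting loss of soft thresholding at $\lambda_0$ on one singular value $x$ is
$$
\ell(x)=x^2-2x\bar y'(x)\{\bar y(x)-\lambda_0\}+\{\bar y(x)-\lambda_0\}^2 .
$$
A *profile* is a bounded, non-increasing, compactly supported function $z\ge0$ on $[0,\infty)$ with $\int bz<1$. Let $C_{\rm nuc}$ be the supremum of $\int\ell(\sqrt{z(t)})\,dt$ over profiles.

**Theorem 5.** *For every choice of $\lambda$, even one depending on the data and on $M$,*
$$
\liminf_n\mathcal R(\widehat M_\lambda)\ge C_{\rm nuc}>C_{\rm alg}.
$$

The proof is in Appendix F.

## 5. Numerical Comparison

We evaluate the constants for square matrices. No simulation is involved. When $\kappa=1$, we have $\ell(x)=6-8/x+3/x^2$ for $x\ge1$. Profiles that are constant on their support give $C_{\rm nuc}\ge x^{-2/(2\alpha+1)}\ell(x)$. The table uses $x=2.5$, $4$ and $8$.

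| $L/K$ | $C_{\rm stat}$ | $C_{\rm alg}$ | $C_{\rm nuc}$ |
|---|---|---|---|
| 1 | 0.630 | 1 | $\ge1.78$ |
| 2 | 0.723 | 1 | $\ge2.40$ |
| 5 | 0.847 | 1 | $\ge3.45$ |

For square matrices the ratio $C_{\rm alg}/C_{\rm stat}$ is $(1+K/L)^{2L/(2L+K)}$. It tends to one as the smoothness grows, whereas our lower bound on $C_{\rm nuc}/C_{\rm alg}$ tends to six.

## 6. Discussion

Hiding the embedding has no first-order statistical cost. It also has no computational cost when the matrix is wide enough. Beyond the aspect ratio $\{L/(L+K)\}^2$, the hard instance changes from Pinsker's prior to a flat spectrum placed at the spectral threshold.

Theorem 4 does not prove hardness for all polynomial-time algorithms. The low-degree heuristic has known counterexamples, and our estimator is not itself a polynomial. Our results are asymptotic, and the sample splitting was designed for the proof. Adaptation to unknown parameters, non-uniform embeddings, and the case $L\le K/2$ remain open.

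---

# Supplementary Materials

All bounds are uniform over $f_1,\dots,f_p\in\mathcal W$. Constants in $O(\cdot)$ and $O_P(\cdot)$ may depend on $\eta$, but $C$ does not. Since $r\ge n^c$, positive powers of $r$ dominate powers of $\log n$. We analyze the batches as if the supply of observations were infinite, which changes nothing w.o.p. Distinct batches, and distinct entries within a batch, are then independent given $M$.

## A. Proofs of Lemmas 1 and 2

Let $\langle\cdot,\cdot\rangle_n$ be the empirical inner product at the $\theta_i$, and put $\|g\|_b^2=\|g\|_2^2+|g|_b^2$. The vector $\zeta(\theta)=(\phi_l(\theta)/\sqrt{1+b_l})_l$ satisfies $\|\zeta(\theta)\|^2\le Cr$, because $2\alpha>1$. Hence the centered empirical mean of $\zeta\zeta^T$ has expected Hilbert–Schmidt norm at most $Cr/\sqrt n$. The bounded differences inequality gives, w.o.p.,
$$
|\langle f,g\rangle_n-\langle f,g\rangle|\le\delta\|f\|_b\|g\|_b\quad\text{for all }f,g,\qquad \delta=\frac{r\log n}{\sqrt n}\le n^{-c}.\tag{A.1}
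$$

*Proof of Lemma 1.* Split $g=g^{\le q}+g^{>q}$ at the $q$th basis function. By (A.1),
$$
\|g^{>q}\|_n^2\le(2/b_{q+1}+\delta)|g|_b^2 .
$$
Summing over columns proves (i). For flat $H$, (A.1) now also gives $\sum_j\|g_j\|_b^2=O(r)$.

The cell counts follow from Chernoff's inequality. A partial derivative of $g^{\le q}$ of order $d$ has empirical norm at most $2(Cq^{1/K})^d\|g\|_b$, by (A.1). Expand $g^{\le q}$ in its Taylor series at each $\theta_i$. Replacing every $\theta_i$ by the center of its cell then changes $g^{\le q}$ by at most
$$
2\|g\|_b\{\exp(C(q/k)^{1/K})-1\}
$$
in empirical norm. Take $q=\lceil\sqrt{kr}\rceil$ and add the bound for $g^{>q}$. This proves the approximation bound, since $\Pi_kH$ is the best cellwise constant approximation. Finally, each row of $\Pi_kH$ is repeated at least $n/(2k)$ times, so its squared norm is at most $2k\|H\|^2/n$. ∎

For a level $\bar\tau>0$, define
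$$
t_0=\bar\tau^{-1/(2\alpha+1)},\qquad \mu=(1-\beta)\bar\tau^\beta,\qquad u_l=\mu b_l,\qquad q=\#\{l:u_l<1\}.
$$
Since $\mu b(t)=(t/t_0)^{2\alpha}$, we have $q\sim t_0r$, and Riemann sums give
$$
\sum_{l\le q}(1-\sqrt{u_l})^2\sim\beta\nu t_0r,\qquad \sum_{l\le q}(1-u_l)\sim\beta t_0r,\qquad \mu+\beta\bar\tau t_0=\bar\tau^\beta.\tag{A.2}
$$
Write $\Phi_l=(\phi_l(\theta_i)/\sqrt n)_{i\le n}$.

*Proof of Lemma 2.* Take $\bar\tau=\max(\nu,\tau)$. By (A.1), the vectors $v_l=\Phi_l/\sqrt{1+C\delta}$ satisfy $\sum_{l\le q}v_lv_l^T\preceq I$. Put $A=\sum_{l\le q}(1-u_l)v_lv_l^T$. For $z\ge0$ and $u\in[0,1]$,
$$
w(z)\le(1-\sqrt u)^2+uz,\qquad \min(z,\tau)\le\tau(1-u)+uz.\tag{A.3}
$$

Let $x\in\mathbb R^S$ be a unit eigenvector of $H_SH_S^T$ with eigenvalue $z$. Average the first inequality in (A.3), giving weight $\langle x,v_l\rangle^2$ to $u=u_l$ and the remaining weight to $u=1$. This yields
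$$
w(z)\le\sum_{l\le q}(1-\sqrt{u_l})^2\langle x,v_l\rangle^2+z\,x^T(I-A)x .
$$
Sum over an orthonormal eigenbasis of $\mathbb R^S$. The sine and cosine of a given frequency have the same $u_l$, and their squares sum to a constant. Therefore
$$
\sum_lw(\Lambda_l(H_S)^2)\le\frac{|S|}{n}\sum_{l\le q}(1-\sqrt{u_l})^2+\operatorname{tr}H_S^T(I-A)H_S .
$$
The second inequality in (A.3) gives, in the same way,
$$
\sum_l\min\{\Lambda_l(H_T)^2,\tau\}\le\frac{|T|}{n}\,\tau\sum_{l\le q}(1-u_l)+\operatorname{tr}H_T^T(I-A)H_T .
$$

By (A.2), the first terms on the two right sides total at most $\beta\bar\tau t_0r+o(r)$. The two traces total
$$
\operatorname{tr}H^T(I-A)H+2\operatorname{tr}(AH_TH_S^T).
$$
Here $2\|A\|_F\le2\sqrt q\le3\sqrt r$, because $t_0\le\sqrt3$. By (A.1), the vector $(\langle g_j,\phi_l\rangle_n)_{l\le q}$ is within $O(\delta\|g_j\|_b)$ of $(\hat g_{jl})_{l\le q}$. Hence
$$
\operatorname{tr}H^T(I-A)H=\sum_{j,l}\min(u_l,1)\hat g_{jl}^2+O(\delta r)\le\mu r+o(r).
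$$
The last identity in (A.2) completes the proof. ∎

## B. The Noise, the Pilot, and the Spectral Threshold

We use two bounds of Bandeira and van Handel (2016). Let $W$ have independent centered entries. Let $\varsigma_1^2$ and $\varsigma_2^2$ be the largest row and column sums of its variances.

- If $|W_{ij}|\le\varsigma_*$, then $\mathbb P\{\|W\|>C(\varsigma_1+\varsigma_2)+t\}\le(n+p)e^{-t^2/(C\varsigma_*^2)}$.
- If the entries are Gaussian with variances at most $\varsigma_*^2$, then $\operatorname E\|W\|\le(1+\epsilon)(\varsigma_1+\varsigma_2)+C_\epsilon\varsigma_*\sqrt{\log(n+p)}$ for every $\epsilon>0$.

The entries of our noise matrices are centered compound Poisson variables, sub-exponential at scale $O(m^{-1/2})$. Truncating them at $m^{-1/2}\log^2n$ has a negligible effect. The first bound therefore gives
$$
\|W\|\le C(\varsigma_1+\varsigma_2)+o(1)\quad\text{w.o.p.}\tag{B.1}
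$$

**Lemma 3.** *The noise $Z$ in a copy of $M$ or $H$ of share $\rho$ satisfies $\|Z\|\le C\rho^{-1/2}$ w.o.p. Its rows are independent and centered, with covariances at most $O(1/n)I$. If $H$ is flat and $E$ is a fixed subspace of dimension $O(nr^{-3/4})$, then a Gram estimate satisfies*
$$
\|P_E(\widehat G-HH^T)P_E\|\le r^{-1/3}\quad\text{w.o.p.}\tag{B.2}
$$

*Proof.* Before multiplication by $I-P_{V_0}$, the noise $W$ has independent entries of variance at most $C/(\rho p)$. This and (B.1) give the first two assertions.

Let $A_L,A_R$ be fixed matrices of bounded norm and rank at most $d$. The sum $A_LWA_R=\sum_{ij}W_{ij}A_Le_ie_j^TA_R$ has matrix variance $O(d/n)$. The matrix Bernstein inequality (Tropp, 2012) gives
$$
\|A_LWA_R\|=O\{(\sqrt{d/n}+m^{-1/2})\log^4n\}\quad\text{w.o.p.}
$$
Now $P_E(YY'^T-HH^T)P_E=P_EZY'^TP_E+P_EHZ'^TP_E$. Apply the bound to both terms, conditioning on $Y'$ for the first. Each is $O(r^{-3/8}\log^4n)$. ∎

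Put $d_{ij}=(\widetilde M_{ij}-M_{ij})^2/\sigma^2$, in original units.

**Lemma 4.** *W.o.p., $\|\check M-M\|_F^2\le C_\eta r$. The averages of $d_{ij}$ over each row and over each good column are uniformly $o(1)$. There are $o(p)$ bad columns, and their total squared estimation error is at most $C\eta r+o(r)$.*

*Proof.* Let $Y_{(q)}$ denote rank-$q$ truncation. Weyl's inequality gives $\|Y_{(q)}-M_{(q)}\|\le2\|Y-M\|+2\Lambda_{q+1}(M)$. Consequently,
$$
\|Y_{(q)}-M\|_F^2\le C\Big\{q\|Y-M\|^2+\sum_{l>q/2}\Lambda_l(M)^2\Big\}.\tag{B.3}
$$
With Lemmas 1 and 3, this proves the first assertion.

In original units, $\check M$ thus has mean squared error $O(\psi)=O(1/r)$. Use $k\asymp\sqrt r$ cells. Each cell contains a row of $\check M$ with mean squared error $O(k/r)$. By Hölder continuity, that row approximates every row of $M$ in the cell with mean squared error at most $n^{-c}$.

By Bernstein's inequality, every empirical mean squared residual computed in Step 1 is within $n^{-c}$ of its expectation, w.o.p. So every row of $\widetilde M$ has mean squared error $O(n^{-c})$. Good columns have mean squared error at most $2/\log n$, and bad columns at least $1/(2\log n)$. There are therefore $o(p)$ bad columns. Together they have budget $o(r)$, so (B.3) with $q=r_0$ proves the last assertion. ∎

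Write $Y^*=M+Z+\Xi$, where $Z$ collects the errors $\xi_t$. Conditionally on the pilot,
$$
\operatorname{Var}Z_{ij}=\frac1{\rho_*p},\qquad \operatorname{Var}\Xi_{ij}=\frac{d_{ij}}{\rho_*p},\qquad \operatorname{Var}Y^*_{ij}=\frac{1+d_{ij}}{\rho_*p}.\tag{B.4}
$$
By (B.1) and Lemma 4, $\Xi$ restricted to the good columns has norm $o(1)$.

We next extend the classical spiked-matrix formulas to sparse noise and growing rank.

**Lemma 5.** *Let $Z=(\sigma\sqrt m)^{-1}\sum\xi_tX_t$, summed over a Poisson$(N)$ number of observations. Let $H,A_L,A_R$ be deterministic, with operator norms $O(1)$ and squared Frobenius norms $O(r)$. Suppose $\|\Xi\|=o_P(1)$. Write the SVDs*
$$
H=\sum x_lu_lv_l^T,\qquad H+Z+\Xi=\sum\hat x_l\hat u_l\hat v_l^T .
$$
*Then $\|Z\|\le\lambda_0+o_P(1)$. Moreover, for every continuous $\varphi$ vanishing on $[0,\lambda_0]$, both of the following have operator norm $o_P(1)$:*
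$$
A_L\Big\{\sum\varphi(\hat x_l)\hat v_l\hat v_l^T-\sum\varphi(\bar y(x_l))\frac{(x_l^4-\kappa)_+}{x_l^4+x_l^2}\,v_lv_l^T\Big\}A_R,
$$
$$
A_L\Big\{\sum\varphi(\hat x_l)\hat u_l\hat v_l^T-\sum\varphi(\bar y(x_l))\,\bar y'(x_l)\,u_lv_l^T\Big\}A_R .
$$

*Proof.* Given the masks, $Z$ is Gaussian. Its parameters satisfy $\varsigma_1\to1$, $\varsigma_2\to\sqrt\kappa$ and $\varsigma_*\le m^{-1/2}\log n$ w.o.p., and they have bounded moments. The Gaussian bound above and Gaussian concentration prove the norm bound. They also show that all moments of $\|Z\|$ are bounded.

*Moments of the noise.* Let $\mathcal Z=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}$. By sign and permutation symmetry, $\operatorname E\mathcal Z^j$ vanishes for odd $j$, and is scalar on each diagonal block for even $j$. Lindeberg's condition holds because $\operatorname E(\sqrt pZ_{11})^4=O(p/m)=o(p)$. By the Marchenko–Pastur law (Bai and Silverstein, 2010, Chapter 3), $\operatorname E\mathcal Z^j$ is within $o(1)$ of a block-scalar matrix $D_j$. The same $D_j$ arises for i.i.d. $N(0,1/p)$ noise.

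We claim that, for unit vectors $a,a'$ and fixed $j$,
$$
\operatorname{Var}(a^T\mathcal Z^ja')=O(1/m).\tag{B.5}
$$
The Poisson Poincaré inequality (Last and Penrose, 2011) bounds this variance by $N$ times the mean squared change caused by adding one independent observation. That observation adds $g\mathcal E$ to $\mathcal Z$, where $g\sim N(0,1/m)$ and $\mathcal E$ is the symmetric block form of a uniform mask. For fixed unit $x,x'$,
$$
\operatorname E(x^T\mathcal Ex')^2\le4/(np),\qquad \operatorname E\|\mathcal Ex\|^2\le1/(n\wedge p).
$$
Terms with one factor $g\mathcal E$ therefore have mean square $O(1/(mnp))$. Terms with at least two have mean square $O(1/(m^2n))$. Multiplying by $N=nm$ proves (B.5).

Now let $A,A'$ be deterministic matrices obeying the norm bounds in the lemma. Summing (B.5) over entries gives $\operatorname E\|A(\mathcal Z^j-\operatorname E\mathcal Z^j)A'\|_F^2=O(r^2/m)=o(1)$. Hence
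$$
\|A(\mathcal Z^j-D_j)A'\|=o_P(1).\tag{B.6}
$$

*Polynomials.* Put $Y=H+Z+\Xi$, and let $\chi$ be a polynomial. Expand $\chi(Y^TY)$ and $Y\chi(Y^TY)$ in symmetric block form, between $A_L$ and $A_R$. Terms containing $\Xi$ are $o_P(1)$. In the others, use (B.6) to replace each maximal power $\mathcal Z^j$ by $D_j$. The results are $\chi_1(H^TH)$ and $H\chi_2(H^TH)$, for polynomials $\chi_1,\chi_2$ that depend only on $\chi$ and $\kappa$.

*Identifying the limit.* The same expansion holds for $H=xuv^T$ and i.i.d. $N(0,1/p)$ noise, using the Gaussian Poincaré inequality. That model is covered by Benaych-Georges and Nadakuditi (2012); see also Gavish and Donoho (2017). The largest singular value tends to $\bar y(x)$ and the second to $\lambda_0$. For $x>\kappa^{1/4}$,
$$
\langle\hat v_1,v\rangle^2\to\frac{x^4-\kappa}{x^4+x^2},\qquad \langle\hat u_1,u\rangle\langle\hat v_1,v\rangle\to\frac{x^4-\kappa}{x^3\bar y(x)}=\bar y'(x).
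$$
Choose $\chi$ so that $\chi(y^2)$ approximates $\varphi(y)$ within $\epsilon$ on a sufficiently large compact interval. These limits show that $\chi_1(x^2)$ is within $\epsilon$ of the first coefficient in the lemma, for every $x$ in the relevant bounded range. Likewise, if $y\chi(y^2)$ approximates $\varphi(y)$ within $\epsilon$, then $x\chi_2(x^2)$ is within $\epsilon$ of the second coefficient. Let $\epsilon\to0$. ∎

## C. Deriving the Polynomial-time Upper Bound

Fix a fold, and restrict all matrices to its training columns. Put $Z^0=Y^0-M$. By Weyl's inequality and Lemmas 1 and 3,
$$
\|H\|\le\Lambda_{r_0+1}(M)+2\|Z^0\|=O(1).
$$
So $H$ is flat, with bounds that do not depend on $R$. Choose $R$ large enough that these bounds imply
$$
3\|H\|\|H\|_F/\sqrt R\le\eta\sqrt r.\tag{C.1}
$$
The matrix $H'=M-M_0=H-Z^0P_{V_0}$ satisfies
$$
\|H'\|=O(1),\qquad \|H'-H\|_F^2\le C\eta r,\qquad H'=H\text{ on }V_0^\perp.\tag{C.2}
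$$

The next lemma says that each round captures almost all the energy of the rows it groups. The rows it leaves behind are almost orthogonal to $V_s$.

**Lemma 6.** *For every $s\le R$,*
$$
\dim U_s=O(r^{5/4})\ \text{w.o.p.},\qquad \|(I-P_{U_s})H_{S_s}\|_F^2=o_P(r),\qquad \|H_{T_s}P_{V_s}\|_F^2=o_P(r).
$$

*Proof.* Apply (B.2) to the coordinate subspace of each retained group $Q$. The group contributes at most $2r^{1/4}\|H_Q\|_F^2$ eigenvectors, and
$$
\|(I-P_{U_s})H_Q\|^2\le2r^{-1/4}.\tag{C.3}
$$
Summing over groups proves the dimension bound. In particular, $\dim V_s=O(r^{5/4})$ for every $s$.

Condition on everything before round $s$, and write $P=P_{V_s}$. Use $k\asymp r^{9/8}$ *fine* cells. Let $\bar H=\Pi_kH$, with rows $\bar h_i$, and put $\bar\Gamma=\bar HP\bar H^T$. By Lemma 1, $\|H-\bar H\|_F^2=O(r^{1-c})$ for some $c\le1/2$.

*Exceptional rows.* Call a pair $(i,a)$ *wrong* if $|\widehat\Gamma_{ia}-\bar\Gamma_{ia}|>t_n/2$. For each of the three estimates, write
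$$
YPY'^T-\bar\Gamma=\Delta_1+\Delta_2,\qquad \Delta_1=(\bar H+Z)P(\bar H+Z')^T-\bar\Gamma .
$$
Lemmas 1 and 3 give
$$
\operatorname E(\Delta_1)_{ia}^2=O\{(k+\dim V_s)/n^2\}=O(r^{5/4}/n^2),\qquad \|\Delta_2\|_F^2=O_P(r^{1-c}).
$$
Thus $|(\Delta_1)_{ia}|>t_n/4$ has probability $O(r^{-3/4}\log^2n)$. A wrong pair requires either that this occur in two independent estimates, or that $|(\Delta_2)_{ia}|>t_n/4$ in one. The number of wrong pairs is therefore
$$
O_P(n^2r^{-3/2}\log^4n+r^{1-c}/t_n^2)=O_P(n^2r^{-1-c}\log^4n).
$$
The anchors are independent of these pairs. So only $O_P(nr^{-c}\log^6n)$ rows form a wrong pair with some anchor.

Every other member $i$ of the group of anchor $a$ has $\bar\Gamma_{ia}\ge t_n/2$. The number of such rows is at most
$$
4\|\bar H\|^2\|\bar h_a\|^2/t_n^2=O(nr^{-7/8}\log^2n)\le\tfrac12nr^{-3/4}.
$$
Hence at least half the members of a dissolved group form wrong pairs with anchors.

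Let $\mathcal X$ contain all rows that form a wrong pair with an anchor or belong to a dissolved group. Then $|\mathcal X|=O_P(nr^{-c}\log^6n)$. Use also $k_1\asymp r\sqrt{\log n}$ *coarse* cells. By Lemma 1,
$$
\|H_{\mathcal X}\|_F^2\le2\|H-\Pi_{k_1}H\|_F^2+O(k_1|\mathcal X|/n)=o_P(r).\tag{C.4}
$$

*Grouped rows.* Let $d_Q$ be the number of fine cells meeting $Q\setminus\mathcal X$. At most $4\|\bar\Gamma\|_F^2/t_n^2=O(r/t_n^2)$ pairs $(i,a)$ have $\bar\Gamma_{ia}\ge t_n/2$. This condition depends on $i$ only through its fine cell, which has at least $n/(2k)$ rows. Averaging over the anchors gives
$$
\sum_Qd_Q=O_P\Big(\frac{r\log^2n}{n}\cdot\frac kn\cdot\frac r{t_n^2}\Big)=O_P(r^{9/8}\log^4n).
$$
The matrix $\bar H_{Q\setminus\mathcal X}$ has rank at most $d_Q$. Bound the first $d_Q$ singular values of $(I-P_{U_s})H_Q$ by (C.3), and the rest by comparison with this matrix. Summing over groups,
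$$
\|(I-P_{U_s})H_{S_s}\|_F^2\le2r^{-1/4}\sum_Qd_Q+\|H-\bar H\|_F^2+\|H_{\mathcal X}\|_F^2=o_P(r).
$$

*Remaining rows.* W.o.p., every coarse cell contains an anchor. Let $a(i)$ be the first anchor in the coarse cell of $i$. For $i\in T_s\setminus\mathcal X$ we have $\bar\Gamma_{i,a(i)}<3t_n/2$. Therefore
$$
\|P\bar h_i\|^2\le\|\bar h_i-\bar h_{a(i)}\|^2+2\bar\Gamma_{i,a(i)}\le\|\bar h_i-\bar h_{a(i)}\|^2+3t_n .
$$
The row $a(i)$ is uniform in its cell. Hence $\sum_i\|\bar h_i-\bar h_{a(i)}\|^2$ has mean $2\|(I-\Pi_{k_1})\bar H\|_F^2=o(r)$. Also $nt_n=o(r)$. Together with (C.4) and the bound on $H-\bar H$, this proves the last assertion. ∎

The rows left behind also lie below the spectral threshold. Put $\tau=\sqrt\kappa/\rho_*$.

**Lemma 7.** *For every $1\le s\le R$, $\sum_l(\Lambda_l(H_{T_s})^2-\tau)_+=o_P(r)$.*

*Proof.* Write $T=T_s$. Let the columns of $W$ be the right singular vectors of $H_T$ whose squared singular values exceed $\tau$. There are $O(r)$ of them, and $W=H_T^TD$ with $\|D\|\le\tau^{-1/2}$. Taking $D$ supported on $T$, we also have $W=H^TD$. Since $T\subseteq T_1$, Lemma 6 gives $\|P_{V_1}W\|_F^2=o_P(r)$.

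Apply Lemma 5, after rescaling, to $Y^*-M_0=H'+Z+\Xi$. There are $(1-\eta+o_P(1))p$ columns, and the noise variance is $1/(\rho_*p)$. The threshold for squared signal singular values is therefore $\sqrt{\kappa(1-\eta)}/\rho_*$, which is less than $\tau$.

Choose a continuous $0\le\varphi\le1$ that vanishes on a neighborhood of the limiting noise spectrum. Let it equal one from the outlier location of a signal of size $\sqrt\tau$ onward. Because $\|H'\|_F^2=O(r)$, we have $\Lambda_{\lceil r^{5/4}\rceil}(Y^*-M_0)\le\|Z\|+o_P(1)$. So, with probability tending to one,
$$
P_{V_1}\succeq\sum\varphi(\hat x_l)\hat v_l\hat v_l^T .
$$

The first limiting coefficient in Lemma 5 is non-negative, and is bounded away from zero for $x^2\ge\tau$. On $[0,\|H'\|]$ it is thus at least $c_\eta(x^2-\tau)$, for some $c_\eta>0$. Use the lemma with $A_L=H$ and $A_R=H^T$. Its conclusion is in operator norm, so it applies to the data-dependent matrix $W=H^TD$. We obtain
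$$
\|P_{V_1}W\|_F^2\ge c_\eta\operatorname{tr}W^T(H'^TH'-\tau I)W-o_P(r).
$$
By (C.2), $H'W=HW$. Also $H^TH\succeq H_T^TH_T$. The trace is therefore at least $\sum_l(\Lambda_l(H_T)^2-\tau)_+$. ∎

*Proof of Theorem 2.*

*Orthogonality.* Let $Y=H+Z$ be the copy that defines $V_{s+1}$, where $s<R$. By Lemma 6,
$$
\|H_{T_{s+1}}Y^TP_{U_s}\|_F\le\|H_{T_{s+1}}P_{V_{s+1}}\|_F\|Y\|=o_P(\sqrt r).
$$
By Lemma 3, $\|HZ^TP_{U_s}\|_F^2=O_P(\|H\|_F^2\dim U_s/n)=o_P(r)$. Moreover, $P_{U_s}H$ is within $o_P(\sqrt r)$ of $H_{S_s}$ in Frobenius norm. Hence
$$
\|H_{T_{s+1}}H_{S_s}^T\|_F=o_P(\sqrt r).\tag{C.5}
$$
The sets $S_s$ are disjoint, so some round $s_*$ has $\|H_{S_{s_*}}\|_F^2\le\|H\|_F^2/R$. Put $T=T_{s_*}$ and $S=S_1\cup\dots\cup S_{s_*}$. Use (C.5) for $s<s_*$ and (C.1) for $s=s_*$. This gives
$$
3\sqrt r\,\|H_SH_T^T\|_F\le\eta r+o_P(r).\tag{C.6}
$$

*Training risk.* Put $\mathcal L(A)=\|(I-A)H\|_F^2+\|A\|_F^2$. Among matrices with $A=P_UAP_U$, this is minimized by $A_*=w(P_UHH^TP_U)$. The minimum is
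$$
\|(I-P_U)H\|_F^2+\sum_lw(\Lambda_l(P_UH)^2).
$$
Replacing $U$ by its subspace $U_1\oplus\dots\oplus U_{s_*}$ can only increase the minimum. Lemma 6 therefore gives
$$
\mathcal L(A_*)\le\|H_T\|_F^2+\sum_lw(\Lambda_l(H_S)^2)+o_P(r).
$$
By Lemma 7, Lemma 2 and (C.6), the right side is at most $r\{\max(\nu,\tau)^\beta+\eta\}+o_P(r)$.

Since $r^2\le n$, we may apply (B.2) to $U$. The map $G\mapsto w(G_+)$ is 1-Lipschitz in Frobenius norm. Thus $\|A_1-A_*\|_F^2=O_P(r^{5/4-2/3})=o_P(r)$, and $\mathcal L(A_1)$ obeys the same bound.

The matrix $I-\widehat A=(I-P')(I-A_1)$ is a contraction that annihilates $M_0$. Also $\|\widehat A-A_1\|_F^2\le r_0$. Using (C.2), we conclude that on the training columns
$$
\|(I-\widehat A)M\|_F^2+\|\widehat A\|_F^2\le r(C_{\rm alg}+C\sqrt\eta)+o_P(r).\tag{C.7}
$$

*The held-out fold.* Write $M^F$ and $M^{F'}$ for the held-out and training columns. By Cauchy–Schwarz, each column $M_j$ satisfies
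$$
M_jM_j^T\preceq\mathcal K:=\frac rp\sum_lb_l^{-1}\Phi_l\Phi_l^T,\qquad \operatorname{tr}\mathcal K=O(r^{2\alpha+1}/p)=O(1).
$$
Let $\Sigma$ be the sum of $M_jM_j^T$ over good columns, and put $\Sigma_+=\Sigma+\mathcal K\log^3n$. After conjugation by $\Sigma_+^{-1/2}$ on its range, the sum $\sum_j(1_{j\in F}-\eta)M_jM_j^T$ has terms of norm at most $\log^{-3}n$ and matrix variance at most $\log^{-3}n$. Its norm is $o_P(1)$ by matrix Bernstein. Consequently, simultaneously for all contractions $A$,
$$
\|AM^F\|_F^2\le\Big\{\frac{\eta}{1-\eta}+o_P(1)\Big\}\|AM^{F'}\|_F^2+O_P(\log^3n).\tag{C.8}
$$

The filter $\widehat A$ does not use the main batch in the columns of $F$. Condition on everything else. By (B.4) and Lemma 4, the expected loss on $F$ is
$$
\|(I-\widehat A)M^F\|_F^2+\{\eta/\rho_*+o_P(1)\}\|\widehat A\|_F^2 .
$$
By (C.7) and (C.8), this is at most $\eta r(C_{\rm alg}+C\sqrt\eta)$ on a conditioning event of probability tending to one.

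Sum over the folds and add the bad columns. The expected loss, restricted to an event of probability tending to one, is at most $r(C_{\rm alg}+C\sqrt\eta)$. W.o.p., the final ball contains $M$. The projection then does not increase the loss, and caps it at $4C_\eta r$. In all cases the loss is polynomially bounded. The excluded event thus contributes $o(r)$. ∎

## D. Proofs of Theorems 1 and 3

*Proof of Theorem 1.* Use (A.2) with $\bar\tau=\nu$. For a candidate embedding $\vartheta$, let $\Phi_\vartheta=(\phi_l(\vartheta_i)/\sqrt n)_{i\le n,\,l\le q}$. With $+$ denoting the pseudoinverse, put
$$
A_\vartheta=\Phi_\vartheta\operatorname{diag}(1-\sqrt{u_l})\,\Phi_\vartheta^+ .
$$
At the true embedding, (A.1) gives $\Phi_\theta^T\Phi_\theta=I+O(\delta)$. Identifying functions with their sampled values,
$$
(I-A_\theta)g=\sum_l\min(1,\sqrt{u_l})\hat g_l\phi_l-A_\theta g^{>q}.
$$
By (A.1), the first term has squared empirical norm at most $(\mu+O(\delta))|g|_b^2$. The second has norm $O(\delta|g|_b)$. So $A_\theta Y^*$ has squared bias at most $\mu r+o(r)$. By (B.4) and (A.2), its variance is $\beta\nu t_0r/\rho_*+o(r)$. Its risk is at most $r\nu^\beta/\rho_*+o(r)$.

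Let $\vartheta$ range over a grid of mesh $n^{-10}$, which has $e^{O(n\log n)}$ elements. The grid point nearest to $\theta$ has $\|A_\vartheta-A_\theta\|=O(n^{-9})$, so it obeys the same risk bound. Clip each $A_\vartheta Y^*$ to $[-B,B]$ in original units. Select one by least squares on a fresh batch of share $\eta$.

Consider a candidate with mean squared error $e$ in original units. Its excess squared residual on one observation has mean $e$, and satisfies Bernstein's condition with variance $Ce$ and bounded scale. A union bound shows that, w.o.p., all the empirical means are within $\eta e+O(n\log n/N)$ of their respective $e$. Since $n\log n/N=o(\psi)$, selection multiplies the risk bound by at most $(1+\eta)/(1-\eta)+o(1)$. Let $\eta\to0$. ∎

For a profile $z$, put $z_l=z(l/r)$. Give the coefficients $\hat f_{jl}$ independent $N(0,z_l\sigma^2p/N)$ priors. Because $\int bz<1$, a chi-square tail bound gives
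$$
\mathbb P(f_j\notin\mathcal W\text{ for some }j)\le pe^{-cr}.\tag{D.1}
$$
Keep only the $O(r)$ indices with $z_l>0$. The normalized matrix is then
$$
M=\Phi\operatorname{diag}(\sqrt{z_l})\,\mathcal G/\sqrt p,\tag{D.2}
$$
where $\Phi$ has columns $\Phi_l$ and $\mathcal G$ is standard Gaussian.

*Proof of Theorem 3.* Given the embedding and masks, the normalized coefficients of column $j$ have posterior covariance $\{p\operatorname{diag}(z_l)^{-1}+I_j\}^{-1}$. The information matrix $I_j$ has mean $p\Phi^T\Phi$ over the masks. By operator convexity of the inverse and (A.1), the Bayes risk is at least $(1-o(1))\sum_lw(z_l)$.

We may assume that the estimator is clipped. The event in (D.1) then contributes $o(1)$ to its Bayes risk. Hence $\liminf\inf\mathcal R\ge\int w(z)$ for every profile.

Take increasing truncations of $z(t)=\{(t_0/t)^\alpha-1\}_+$, where $t_0=\nu^{-1/(2\alpha+1)}$. This function has $\int bz=1$ and $\int w(z)=\nu^\beta$. ∎

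## E. Deriving the Low-degree Lower Bound

We use Theorem 2.2 of Schramm and Wein (2022). Suppose $y_t=\mu_t+\xi_t$, where the $\xi_t$ are i.i.d. $N(0,\sigma^2)$ and independent of $(x,\mu)$. Then every polynomial of degree $D$ in $y$ estimates $x$ with mean squared error at least $\operatorname Ex^2-\Psi$, where
$$
\Psi=\sum_{d=0}^D\frac1{d!\,\sigma^{2d}}\sum_{t_1,\dots,t_d}\operatorname{Cum}(x,\mu_{t_1},\dots,\mu_{t_d})^2 .
$$
We compute the cumulants by first conditioning on the latent variables, following Even et al. (2025).

*Proof of Theorem 4.* By Theorem 3, it suffices to prove the bound $\kappa^{\beta/2}$. We work in original units and assume $D\ge1$.

Fix $0<t_1<\kappa^{-1/(4\alpha+2)}$. Let $\Omega$ be the set of non-zero lattice points in a centered ball, with $q=|\Omega|\sim t_1r$. Give the corresponding real Fourier coefficients independent centered Gaussian priors of variance $\sigma^2\sqrt{np}/N$. Then (D.1) holds.

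Given the embedding, the columns are independent centered Gaussian vectors, with
$$
\operatorname{Cov}(M_{ij},M_{i'j}\mid\theta)=\epsilon^2\mathsf D(\theta_i-\theta_{i'}),\qquad \mathsf D(\theta)=\frac1q\sum_{\mathbf k\in\Omega}e^{2\pi\mathrm i\,\mathbf k\cdot\theta}.
$$
Here $\epsilon^2=\sigma^2\varrho$ and $\varrho=q\sqrt{np}/N$, so $\epsilon^2/\psi\to t_1\sqrt\kappa$. Apply the cumulant bound to $x=M_{11}$, conditionally on the masks. We will show that $\operatorname E\Psi=o(\epsilon^2)$.

*Cumulants.* Call the arguments of a cumulant *slots* $0,\dots,d$. Each slot has a row and a column. By the law of total cumulance, the cumulant vanishes unless $d+1=2e$ is even. In that case it is $\epsilon^{2e}$ times a sum over pairings $\mathcal P$ of the slots in which paired slots share a column.

A pairing defines a multigraph with $e$ edges on the $v$ distinct rows. Its summand is the joint cumulant $\mathfrak c_{\mathcal P}$ of the edge variables $\mathsf D(\theta_i-\theta_{i'})$. We claim that $\mathfrak c_{\mathcal P}=0$ unless the graph is connected with minimum degree at least two. In the remaining case we claim that
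$$
|\mathfrak c_{\mathcal P}|\le q^{1-v}e^{3a},\qquad a=e-v\ge0.\tag{E.1}
$$
Here and in the rest of this appendix, $e$ denotes the number of edges.

Disconnected graphs give zero by independence. For a connected graph, expand each $\mathsf D$. This assigns a frequency in $\Omega$ to each oriented edge, with weight $q^{-e}$. The cumulant of the resulting characters is a sum of $(-1)^{h-1}(h-1)!$ over partitions of the edges into $h$ blocks, subject to the requirement that each block conserve frequency at every vertex.

The whole assignment must then conserve frequency. This excludes vertices of degree one, since $0\notin\Omega$. It also leaves at most $q^{e-v+1}$ assignments, since the values off a spanning tree determine the others.

The two edges at a vertex of degree two must lie in the same block. Merging such edges leaves one class if $a=0$, and at most $3a$ classes otherwise. Indeed, in the latter case the number of classes is half the total degree of the vertices of degree at least three, and $\sum(\deg-2)=2a$. The sum of $(h-1)!$ over partitions of these classes is at most $e^{3a}$. This proves (E.1).

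*Averaging over the masks.* Squaring a cumulant produces two pairings $\mathcal P,\mathcal P'$. Define three partitions of the slots.

- $\mathcal T$ records equal observation indices. It consists of the singleton $\{0\}$ and $u$ other blocks.
- $\mathcal V$ records equal rows, and has $v$ blocks.
- $\mathcal C$ is the partition generated by $\mathcal T$, $\mathcal P$ and $\mathcal P'$. It has $k=e-b$ blocks, where $b\ge0$.

Given $\mathcal T$, there are at most $N^u$ choices of observation indices. The row pattern $\mathcal V$ has probability at most $n^{v-1-u}$. Independently, the required equalities of columns have probability $p^{k-1-u}$.

Form a bipartite multigraph on the blocks of $\mathcal V$ and of $\mathcal C$, with one edge for each block of $\mathcal T$. It is connected, because the graph of $\mathcal P$ is connected. Hence
$$
u\ge v+k-2.\tag{E.2}
$$
Put $\pi_0=N/(np)\le1$. By (E.1) and (E.2), each choice of $(\mathcal T,\mathcal V,\mathcal P,\mathcal P')$ contributes to $\operatorname E\Psi$ at most
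$$
\frac{\epsilon^2\varrho^{2e-1}}{(2e-1)!}\Big(\frac{\pi_0n}{q^2}\Big)^{v-1}(\pi_0p)^{k-1}e^{6a}
=\frac{\epsilon^2\varrho}{(2e-1)!}\Big(\frac{q^2p}{N}\Big)^am^{-b}e^{6a}.
$$
The equality uses $\varrho^2\pi_0^2np=q^2$. This is where the spectral threshold enters.

*Counting.* Fix $e,a,b$.

- There are $(2e-1)!!$ choices of $\mathcal P$.
- The partition generated by $\mathcal P$ and $\mathcal P'$ has at least $e-b$ blocks. So $\mathcal P'$ arises from $\mathcal P$ by at most $b$ transpositions of slots, giving at most $(2e)^{2b}$ choices.
- Every block of $\mathcal V$ has at least two slots. So $\mathcal V$ arises from a pairing by selecting $a$ pairs and distributing their slots among the other pairs. This gives at most $(2e-1)!!\,e^{3a}$ choices.
- By (E.2), $\mathcal T$ arises from singletons by at most $a+b+1$ merges, giving at most $(2e)^{2(a+b+1)}$ choices.

Since $\{(2e-1)!!\}^2\le2e\,(2e-1)!$ and $2e\le D+1$,
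$$
\operatorname E\Psi\le\epsilon^2\varrho(D+1)^4\sum_{a,b\ge0}\Big\{\frac{(D+1)^{11}q^2p}{N}\Big\}^a\Big\{\frac{(D+1)^4}{m}\Big\}^b .
$$
We have $q^2p/N\asymp m^{-(2L-K)/(2L+K)}$ and $\varrho\asymp m^{-\beta}$. Thus $\operatorname E\Psi=o(\epsilon^2)$ when $D\le m^c$ and $c$ is small. Every entry therefore has Bayes risk at least $(1-o(1))\epsilon^2$.

*Restricting to the class.* Given the embedding and masks, each entrywise error is a polynomial $Q$ of degree at most $D$ in Gaussian variables. Gaussian hypercontractivity gives $\|Q\|_4\le3^{D/2}\|Q\|_2$ (Janson, 1997). By Cauchy–Schwarz, the event in (D.1) carries at most a fraction $3^D\{p\exp(-c'r)\}^{1/2}$ of $\operatorname EQ^2$, for some $c'>0$. This fraction tends to zero if also $c<1/(2\alpha+1)$.

So $\liminf\mathcal R(\widehat M)\ge t_1\sqrt\kappa$. Letting $t_1$ increase to $\kappa^{-1/(4\alpha+2)}$ gives $\kappa^{\beta/2}$. ∎

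## F. Proof of Theorem 5

Use the prior (D.2). Both $\Phi^T\Phi$ and $\mathcal G\mathcal G^T/p$ converge to the identity in operator norm. Hence $M$ has singular values $x_l=\sqrt{z_l}+o_P(1)$, uniformly in $l$.

The matrix thresholded in (2.1) equals $M+Z+\Xi$, with $Z$ as in Lemma 5 and $\|\Xi\|=o_P(1)$. To see this, first note that the entries of $M$ are uniformly $o_P(1)$ in original units. The error from Poisson sampling of the signal is therefore $o_P(1)$, by (B.1). Next, replacing $N$ by a Poisson number changes $O_P(n)$ observations. At most $\log^3n$ of these lie in any row or column, and each contributes at most $m^{-1/2}\log n$, with probability tending to one. This change also has norm $o_P(1)$.

Put $F_\lambda(a)=\langle M,\mathcal S_\lambda(aM+Z+\Xi)\rangle$. The function $\|\mathcal S_\lambda(Y)\|_F^2$ is the squared distance from $Y$ to an operator-norm ball, so its gradient is $2\mathcal S_\lambda(Y)$. Hence
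$$
\|\widehat M_\lambda-M\|_F^2\ge\|M\|_F^2-2F_\lambda(1)+2\int_0^1F_\lambda(a)\,da.\tag{F.1}
$$
For $\lambda\ge\lambda_0$, Lemma 5 gives
$$
F_\lambda(a)=\sum_lx_l\,\bar y'(ax_l)\,(\bar y(ax_l)-\lambda)_++o_P(r).
$$
This holds uniformly in $a\in[0,1]$ and $\lambda\ge\lambda_0$. Indeed, $F_\lambda(a)/r$ is Lipschitz in both arguments, and it vanishes for $\lambda$ above a constant. With $e_l=(\bar y(x_l)-\lambda)_+$, the right side of (F.1) becomes
$$
\sum_l\{x_l^2-2x_l\bar y'(x_l)e_l+e_l^2\}+o_P(r).
$$
The function $\bar y$ is convex, so $e_l\le\bar y(x_l)-\lambda_0\le x_l\bar y'(x_l)$. Each summand is therefore smallest at $\lambda=\lambda_0$, where it equals $\ell(x_l)$.

For $\lambda\in[\lambda_0-\epsilon,\lambda_0]$, the right side of (F.1) differs from its value at $\lambda_0$ by $O_P(\epsilon r)$. For $\lambda<\lambda_0-\epsilon$, the Marchenko–Pastur law gives $\|\widehat M_\lambda\|_F^2\ge c_\epsilon n\gg r$. Letting $\epsilon\to0$,
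$$
\inf_\lambda\|\widehat M_\lambda-M\|_F^2\ge r\int\ell(\sqrt z)-o_P(r).
$$
Together with (D.1), this proves the lower bound $C_{\rm nuc}$.

It remains to prove strictness. For $x>0$ we have $\bar y'(x)^2<x^2/(1+x^2)$. Hence
$$
\ell(x)\ge x^2\{1-\bar y'(x)^2\}>w(x^2).
$$
The truncated Pinsker profiles and Fatou's lemma then give $C_{\rm nuc}>\nu^\beta$.

Profiles that are constant on their support give $C_{\rm nuc}\ge x^{-2/(2\alpha+1)}\ell(x)$ for every $x>0$. As $x\downarrow\kappa^{1/4}$, this lower bound equals $x^{2\beta}-O((x-\kappa^{1/4})^2)$. It therefore exceeds $\kappa^{\beta/2}$ for $x$ slightly above $\kappa^{1/4}$. Hence $C_{\rm nuc}>C_{\rm alg}$. ∎

## References

Bai, Z. and J. W. Silverstein (2010). *Spectral Analysis of Large Dimensional Random Matrices* (2nd ed.). Springer.

Bandeira, A. S. and R. van Handel (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.

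Benaych-Georges, F. and R. R. Nadakuditi (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111.

Berezin, F. A. (1972). Covariant and contravariant symbols of operators. *Math. USSR Izv.* 6.

Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. *Ann. Statist.* 43.

Donoho, D. and M. Gavish (2014). Minimax risk of matrix denoising by singular value thresholding. *Ann. Statist.* 42.

Efron, B. and C. Morris (1972). Empirical Bayes on vector observations: An extension of Stein's method. *Biometrika* 59.

Even, B. (2026). Clustering Gaussian mixtures with missing data: Computational and statistical thresholds. arXiv:2612.03565.

Even, B., C. Giraud, and N. Verzelen (2025). Computational lower bounds in latent models: Clustering, sparse-clustering, biclustering. arXiv:2506.13647.

Gavish, M. and D. Donoho (2017). Optimal shrinkage of singular values. *IEEE Trans. Inform. Theory* 63.

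Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kireeva, A., A. S. Bandeira, and D. Kunisky (2024). Computational lower bounds for multi-frequency group synchronization. arXiv:2406.03424.

Koltchinskii, V., K. Lounici, and A. B. Tsybakov (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.* 39.

Last, G. and M. D. Penrose (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields* 150.

Li, P. and S.-T. Yau (1983). On the Schrödinger equation and the eigenvalue problem. *Comm. Math. Phys.* 88.

Li, Z. (2026). Improved computational lower bound of estimation for multi-frequency group synchronization. arXiv:2601.20522.

Luo, Y. and C. Gao (2024). Computational lower bounds for graphon estimation via low-degree polynomials. *Ann. Statist.* 52.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* 16.

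Schramm, T. and A. S. Wein (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Xiang, Y., T. Zhang, X. Wang, A. Shojaie, and N. Simon (2021). On the optimality of nuclear-norm-based matrix completion for problems with smooth non-linear structure. arXiv:2105.01874.

Xu, J. (2018). Rates of convergence of spectral methods for graphon estimation. In *ICML*.
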